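# Pairs and Triples: Limits of Markov Missing Graph Imputation for Joint Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov missing graph (MMG) imputes each connected group of missing variables from its neighbors. With known, bounded response odds, it estimates the mean of a bounded variable at the root-$n$ rate without any smoothness. We show that this guarantee does not extend to joint distributions. We consider a fixed number of nonadjacent binary outcomes, each with a $\beta$-Hölder regression on its fully observed neighbors. Suppose that the graphical model is correct, that the law of the covariates and response pattern is known, and that each unit reports at most one outcome. For every such graph, we determine the minimax rate for the joint law of the outcomes up to logarithmic factors. Its exponent is
$$\min\Big\{\frac12,\ \frac{4\beta}{4\beta+D},\ \frac{3\beta}{2\beta+\Gamma}\Big\},$$
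where $D$ and $\Gamma$ measure how pairs and triples of neighborhoods overlap. The last term can be smaller than the classical exponent for smooth functionals. The lower bound persists in the nonparametric MMG model when complete cases are available. Finally, on a family of graphs with at least four outcomes and $\beta<D/4$, every estimator that is a polynomial of polylogarithmic degree in the outcomes misses the minimax rate by a power of $n$.

**Keywords:** imputation, minimax lower bound, statistical matching, undirected graph, functional estimation

## 1 Introduction

Many studies ask about variables that are never recorded on the same unit, as in split questionnaires (Raghunathan and Grizzle, 1995) and statistical matching (D'Orazio et al., 2006). Imputation is meant to restore their joint distribution, so its accuracy should be judged on that distribution.

Yang and Chen (2025) proposed the Markov missing graph (MMG) and the principle of available information (PAI). Their method fits a local submodel to each connected component of the missing variables, and it can operate without complete cases. They proved that it recovers a graphical model when data are missing completely at random (MCAR). They also derived inverse probability weighting (IPW) and multiply robust estimators for the mean of one variable. A mean involves one submodel in each response pattern. A joint distribution involves a product of submodels whose arguments partly overlap.

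The closest theory concerns integrals of functions of a common $D$-dimensional argument. There the familiar exponent is $\min\{1/2,4\beta/(4\beta+D)\}$. It arises for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995) and for bilinear functionals in missing data (Robins et al., 2008, 2009). Kerkyacharian and Picard (1996) showed that the integrated cube of a univariate density is no harder. The case of two outcomes below is essentially classical. Other related work treats worst cases over classes of smooth functionals (Koltchinskii and Zhilova, 2021) and estimates traces of matrix powers by counting cycles (Kong and Valiant, 2017).

These results leave open how the pattern of overlaps affects the rate. In this paper, we answer that question for nonadjacent binary outcomes with Hölder regressions and a known design. We are not aware of an earlier determination of these rates for three or more partly overlapping regressions.

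*Main Results.*

- When each unit reports at most one outcome, we prove a minimax lower bound for every such graph. It contains a new obstruction created by triples of outcomes (Theorem 1).
- We match this bound up to logarithmic factors, so groups of four or more outcomes do not lower the exponent further (Theorem 2).
- We show that the lower bound survives the presence of complete cases in the nonparametric MMG model (Corollary 3).
- On a family of graphs, we find the best rate of low-degree polynomial estimators, again up to logarithmic factors. With four or more outcomes and $\beta<D/4$, it is slower than the minimax rate (Theorem 4).

*Outline.* Section 2 describes the model. Section 3 gives the minimax theory, and Section 4 studies polynomial estimators. Section 5 discusses the limits of our results. All proofs are in the Appendix.

### 1.1 Notations and Graph Theory

The study variables are covariates $Z\in[0,1]^d$, which are always observed, and outcomes $Y\in\{-1,1\}^K$ with $K\ge2$. The response pattern $R\in\{0,1\}^K$ has $R_j=1$ when $Y_j$ is observed. The data are $n$ independent copies of $(Z,R,Y_R)$.

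The undirected graph $G$ on these variables has no edge between two outcomes. Let $N_j\subset\{1,\dots,d\}$ index the neighbors of $Y_j$, and put
$$D=\max_{i\ne j}|N_i\cap N_j|.$$
For a triple $J$ of outcomes, let $d_1\ge d_2\ge d_3$ be the sizes of the three pairwise intersections of their neighborhoods. Let $t$ be the size of the common intersection. Define
$$\gamma(J)=\min\Big\{\frac{d_1+d_2+d_3-t}{3},\ \frac{d_2+d_3}{2}\Big\},\qquad \Gamma=\max_J\gamma(J),$$
with $\Gamma=0$ if $K=2$. Note that $\Gamma\le D$.

The graph and the constants in our assumptions are fixed as $n$ grows. The symbols $\lesssim$ and $\asymp$ hide factors depending only on them, and $\kappa$ denotes such a factor.

## 2 Joint Distributions under MMG

In $G$, each missing outcome is its own connected component. MMG and PAI therefore impute the missing outcomes independently, with means
$$m_j(z_{N_j})=\mathbb E(Y_j\mid Z_{N_j}=z_{N_j},R_j=1).$$
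We use the following assumptions, for fixed $\beta>0$ and $\lambda\ge1$.

- **(A1) Graphical model.** Given $Z$, the variables $R,Y_1,\dots,Y_K$ are independent, and $\mathbb E(Y_j\mid Z)=m_j(Z_{N_j})$.
- **(A2) Smoothness.** Each $m_j$ lies in the $\beta$-Hölder ball of radius $\lambda$.
- **(A3) Known design.** The law of $(Z,R)$ is fixed and known. The density $p$ of $Z$ and the functions $p_j(z)=p(z)P(R_j=1\mid Z=z)$ satisfy $1/\lambda\le p_j\le p\le\lambda$.
- **(A4) Separate observation.** Each unit reports at most one outcome.

Assumption (A1) holds under the MCAR and graphical hypotheses of Theorem 5 of Yang and Chen (2025). It makes the MMG imputation model correct. Assumption (A3) gives the analyst every odds function used by IPW.

Our target is the probability mass function $P_Y$ of $Y$. Under (A1),
$$P_Y(y)=2^{-K}\sum_{J\subset\{1,\dots,K\}}\theta_J\prod_{j\in J}y_j,\qquad \theta_J=\mathbb E\prod_{j\in J}Y_j=\int p\prod_{j\in J}m_j. \tag{1}$$
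The risk of an estimator $\widehat P$ is the supremum over the model of $(\mathbb E\|\widehat P-P_Y\|_1^2)^{1/2}$. Let $\mathcal R_n$ be the infimum of this risk over all estimators. By (1), estimating $P_Y$ is equivalent, up to constants, to estimating every $\theta_J$.

**Example 1.** Let $G_{K,D}$ be the graph in which each pair of outcomes has its own block of $D$ covariates, adjacent to those two outcomes only. The graph $G_{3,1}$ is a hexagon. On $G_{3,D}$ with uniform covariates,
$$\mathbb E(Y_1Y_2Y_3)=\iiint m_1(a,b)\,m_2(a,c)\,m_3(b,c)\,da\,db\,dc.$$

## 3 Minimax Theory

Define
$$\alpha^*=\min\Big\{\frac12,\ \frac{4\beta}{4\beta+D},\ \frac{3\beta}{2\beta+\Gamma}\Big\}.$$

### 3.1 Lower Bound

**Theorem 1.** *Under (A1)–(A4), $\mathcal R_n\gtrsim n^{-\alpha^*}$.*

The three terms come from single outcomes, pairs and triples. The triple term is strictly the smallest exactly when $\beta<\Gamma-3D/4$.

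To obtain it, we attach random signs to small cells of the shared covariates and make each regression a product of two signs. The signs cancel in the third moment. The data, however, carry information about the sign of that moment only through cycles of units.

**Example 2.** Let $\beta=1$. On $G_{3,8}$ we have $\Gamma=8$ and $\alpha^*=3/10$, although every pair of outcomes has exponent $1/3$. Now let all three outcomes be adjacent to the same eight covariates. The pairwise overlaps have the same sizes as before, but $\Gamma=16/3$ and $\alpha^*=1/3$. Thus pairwise overlaps do not determine the rate.

### 3.2 Upper Bound

**Theorem 2.** *Under (A1)–(A3), $\mathcal R_n\lesssim n^{-\alpha^*}(\log n)^\kappa$. If $\beta>D/4$, then $\mathcal R_n\lesssim n^{-1/2}$.*

Under (A1)–(A4), root-$n$ estimation is therefore possible for $\beta>D/4$ and impossible for $\beta<D/4$. The neighborhood sizes $|N_j|$ do not enter the exponent, although they govern the difficulty of estimating each submodel.

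The estimator expands (1) around a pilot chosen to be accurate in a cut norm. This makes all terms of order four or more negligible. The terms of order at most three are estimated by U-statistics. When $\gamma(J)=(d_2+d_3)/2$, we first reduce the dimension by a spectral step.

**Example 3.** Both expressions in $\gamma(J)$ are needed. The first is active in the second graph of Example 2. For the other, take $K=3$, $\beta=1$, $(d_1,d_2,d_3)=(20,17,17)$ and $t=0$. Then $\gamma=\min\{18,17\}$ and $\alpha^*=3/19$, which is below the pairwise exponent $1/6$.

### 3.3 Consequences for Multiple Robustness

The efficiency theory of Yang and Chen (2025) concerns the nonparametric MMG model, in which outcomes observed together may be dependent given $Z$. Complete cases do not remove the obstruction in that model.

**Corollary 3.** *Suppose that $R$ is independent of $Z$ and that $P(R=0)>0$. Over all full-data laws satisfying MMG, PAI, (A2) and (A3), the minimax risk for $P_Y$ is at least a constant times $n^{-\alpha^*}$. The constant may depend on the law of $R$.*

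In this model, IPW estimates each $\mathbb E(Y_j)$ by an unbiased average of bounded variables. Multiple robustness allows an additional error proportional to the odds error times the regression error, and this product vanishes when the odds are known. Corollary 3 rules out any uniform bound of that form for the joint distribution when $\beta<D/4$. We do not claim that the corollary is sharp in this larger model.

## 4 Polynomial Estimators

An estimator has *degree at most $M$* if each of its coordinates is a polynomial of degree at most $M$ in the observed outcomes. The coefficients may depend arbitrarily on all covariates and response patterns.

Yang and Chen (2025) suggest fitting nonparametric submodels by kernel smoothing or nearest neighbors. If the tuning does not use the outcomes, substituting these fits in (1) gives degree at most $K$. Adding higher-order influence function corrections of a fixed order (Robins et al., 2008) keeps the degree bounded. Put
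$$\alpha_K=\min\Big\{\frac12,\ \frac{2\beta K}{4\beta+(K-1)D}\Big\}.$$

**Theorem 4.**

*(i) Under (A1)–(A3), some estimator of degree at most $K$ has risk $\lesssim n^{-\alpha_K}(\log n)^\kappa$.*

*(ii) Let $G=G_{K,D}$ and $\beta<D/4$. Under (A1)–(A4), uniformly in $M\ge1$, every estimator of degree at most $M$ has risk $\gtrsim(nM^{(K-1)/2})^{-\alpha_K}$.*

On $G_{K,D}$ with $K\ge3$ and $\beta<D/4$, the minimax exponent is $3\beta/(2\beta+D)=\alpha_3$. In this range $\alpha_K$ is strictly decreasing in $K$. For $K\ge4$, every estimator of degree $n^{o(1)}$ therefore loses a power of $n$.

**Example 4.** On $G_{4,8}$ with $\beta=1$, the minimax exponent is $3/10$. The best exponent for estimators of degree $n^{o(1)}$ is $2/7$.

Part (ii) adapts the low-degree calculation for tensor principal component analysis (Richard and Montanari, 2014; Kunisky et al., 2019). Tang et al. (2026) obtain related barriers for high-dimensional cumulant tensors. Here the gap appears in fixed dimension, over an ordinary Hölder ball.

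## 5 Discussion

The MMG factorization reduces the dimension of each submodel. For a joint distribution, our results show that the rate depends on the covariates that the submodels share, and only through pairs and triples.

Several questions remain. We have not determined the logarithmic factors when $\beta\le D/4$. Our upper bounds use a known design; the lower bounds apply to any larger model with an unknown design, but need not be sharp there. Adjacent outcomes and unequal smoothness are also outside our results. Finally, the pilot in Theorem 2 involves an exhaustive search. Theorem 4 suggests that some expensive step is unavoidable on $G_{K,D}$ for $K\ge4$, but it is not a lower bound for all polynomial-time algorithms.

## Appendix A. Reduction to Binary Digits

For the upper bounds it suffices to estimate $\theta=\int p\prod_{j=1}^Km_j$. Any other $\theta_J$ is obtained by replacing $Y_j$ with $1$ for $j\notin J$. We split the sample into a fixed number of folds and, changing constants, let $n$ be the size of a fold.

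**Expansion.** We use piecewise polynomial wavelets (Alpert, 1993). On $[0,1]^{N_j}$, let $\mathcal V_l$ consist of the functions that are polynomials of degree at most $\lceil\beta\rceil$ in each coordinate on every dyadic cube of side $2^{-l}$. Let $(\phi_{0,\nu})_\nu$ be an orthonormal basis of $\mathcal V_1$. For $l\ge1$, put $\phi_{l,\nu}(z)=\phi_\nu(2^lz\bmod1)$, where $(\phi_\nu)_\nu$ is an orthonormal basis of $\mathcal V_1\ominus\mathcal V_0$.

Let $f_{j,l,\nu}$ be the step function obtained by averaging $m_j\phi_{l,\nu}$ over cubes of side $2^{-l}$. Taylor's theorem and the vanishing moments give
$$m_j=\sum_{l,\nu}\phi_{l,\nu}f_{j,l,\nu},\qquad |f_{j,l,\nu}|\le\kappa2^{-\beta l}.$$
The levels up to $l$ sum to the orthogonal projection of $m_j$ on $\mathcal V_{l+1}$.

Thus $\theta$ is a sum, over $(l_j,\nu_j)_{j\le K}$, of terms
$$\tau=\int w\prod_jf_j,\qquad w=p\prod_j\phi_{l_j,\nu_j},\qquad |f_j|\le a_j:=\kappa2^{-\beta l_j}. \tag{2}$$
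The weight $w$ is known and bounded. We retain the $O(L^K)$ terms with $\sum_jl_j\le L$. The others sum to $O(L^{K-1}2^{-\beta L})$.

Under Lebesgue measure, the binary digits $x$ of $z$ are independent and uniform. The function $f_j$ depends on the set $I_j$ formed by the first $l_j$ digits of each coordinate in $N_j$. In particular,
$$|I_i\cap I_j|=\min(l_i,l_j)\,|N_i\cap N_j|.$$
We average $w$ over the digits outside $\bigcup_jI_j$. All integrals and $L^2$ norms over digits use the uniform probability measure.

**Unbiased estimates.** Let $V_i$ be the value of the bounded variable $R_jY_j\phi_{l_j,\nu_j}(Z)/p_j(Z)$ for unit $i$. Using a separate fold for each $j$, set
$$\widetilde f_j(x_{I_j})=\frac{2^{|I_j|}}n\sum_iV_i\,I(Z_i\text{ has digits }x_{I_j}). \tag{3}$$
Then
$$\mathbb E\widetilde f_j=f_j,\qquad \operatorname{Var}\int\widetilde f_jg\lesssim\|g\|_2^2/n\quad\text{for all }g. \tag{4}$$
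If $\widehat f_j$ is a fixed bounded function of $x_{I_j}$, subtracting $R_j\widehat f_j/p_j$ from $V$ gives an estimate of $f_j-\widehat f_j$ with the same form and properties.

**Lemma 5.** *Let the $f_j$ be functions of arbitrary finite digit sets $I_j$, with independent estimates satisfying (4), and let $w\in L^2$. Then*
$$\operatorname{Var}\int w\prod_j\widetilde f_j\lesssim\sum_{S\ne\emptyset}n^{-|S|}2^{e(S)}\|g_S\|_2^2.$$
*Here $e(S)=\sum_{j\in S}|I_j|-|\bigcup_{j\in S}I_j|$, and $g_S$ is the average of $w\prod_{j\notin S}f_j$ over the digits outside $\bigcup_{j\in S}I_j$.*

*Proof.* Put $E_j=\widetilde f_j-f_j$. The error is the sum of the uncorrelated terms $\int g_S\prod_{j\in S}E_j$. Give each $j\in S$ its own copy of its digits. On the resulting product space, the covariance operator of $\bigotimes_{j\in S}E_j$ has norm $\lesssim n^{-|S|}$.

The term indexed by $S$ is the inner product of this tensor with the function that equals $2^{e(S)}g_S$ where the copies agree and vanishes elsewhere. The copies agree with probability $2^{-e(S)}$, so that function has squared norm $2^{e(S)}\|g_S\|_2^2$. ∎

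**Extreme levels.** A linear combination of minima of levels is linear on each region where the order of the levels is fixed. Its maximum over $\{l\ge0:\sum_jl_j\le L\}$ is therefore attained either at zero or at a point where some $s$ levels equal $L/s$ and the rest vanish.

By inclusion–exclusion, this applies to $e(S)$. Any $s$ neighborhoods satisfy $\sum|N_j|-|\bigcup N_j|\le\binom s2D$, and for a triple the left side equals $d_1+d_2+d_3-t$. Hence
$$e(S)\le\frac{(|S|-1)DL}2,\qquad e(S)\le L\max\Big\{\frac D2,\frac{d_1+d_2+d_3-t}3\Big\}\ \text{ if }|S|=3. \tag{5}$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1

We use the information-percolation method; see also Abbe and Boix-Adserà (2020).

**Lemma 6** (Polyanskiy and Wu, 2020, Theorem 3 and Remark 3 of the arXiv version). *Let $\varepsilon$ and $\sigma$ be discrete random variables, and let $U_i=U_i(\varepsilon,\sigma)$ be signs. Given $(\varepsilon,\sigma)$, let $W_i$ be independent signs with means $\delta_iU_i$, for fixed $\delta_i\in[0,1]$. Let $W_i'$ equal $U_i$ with probability $\delta_i^2$ and be erased otherwise, independently. Then the mutual informations satisfy $I(\varepsilon;W)\le I(\varepsilon;W')$.*

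Each prior below has a uniform sign $\varepsilon$, an independent array $\sigma$ of independent uniform signs, and a set $J$ of outcomes. We put $m_j=0$ for $j\notin J$. The functions $|m_j|$ do not depend on $(\varepsilon,\sigma)$, and $\theta_J=\varepsilon\theta_0$ for a fixed $\theta_0>0$.

By (A4), Lemma 6 applies conditionally on the covariates and response patterns. In the erasure experiment, a unit reporting $Y_j$ is *revealed* with probability $m_j(Z)^2$, and it then shows the sign of $m_j(Z)$.

We will find an event $\mathcal E$, determined by the covariates, patterns and erasures, such that $P(\mathcal E)\le1/8$ and the revealed signs are independent of $\varepsilon$ outside $\mathcal E$. The data then contain at most $1/8$ of a bit about $\varepsilon$. By Fano's inequality, every guess of $\varepsilon$ fails with probability at least $1/4$. This gives $\mathcal R_n\gtrsim\theta_0$.

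Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and support in $(0,1)$. For an integer $k$ and a coordinate set $A$, let $\psi_A(z)=\prod_{a\in A}\varphi(kz_a\bmod1)$. Let $[z_A]$ be the grid cell of side $1/k$ containing $z_A$. Put $\delta=c_0k^{-\beta}$. If the constant $c_0$ is small, then $\delta\psi_A$ times any sign depending on $[z_A]$ satisfies (A2).

*One outcome.* Take $m_1=\varepsilon c_0n^{-1/2}$, and let $\mathcal E$ be the event that some unit is revealed. Then $P(\mathcal E)\le c_0^2$ and $\theta_0=c_0n^{-1/2}$.

*Two outcomes.* Label the outcomes so that $A=N_1\cap N_2$ has size $D$. Take
$$m_1=\delta\psi_A\,\sigma([z_A]),\qquad m_2=\varepsilon m_1.$$
Let $\mathcal E$ be the event that some cell contains revealed units of both outcomes. Outside $\mathcal E$, flip $\varepsilon$ and the signs of all cells containing a revealed unit of the second outcome. This preserves the prior and every revealed sign, so those signs are independent of $\varepsilon$.

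With $k=\lceil n^{2/(4\beta+D)}\rceil$, we have $P(\mathcal E)\lesssim n^2\delta^4k^{-D}\le c_0^4$. Also $\theta_0\asymp\delta^2\asymp n^{-4\beta/(4\beta+D)}$.

*Three outcomes.* Label the outcomes so that $\gamma(\{1,2,3\})=\Gamma$. Let $T=N_1\cap N_2\cap N_3$ and
$$A=(N_1\cap N_2)\setminus T,\qquad B=(N_1\cap N_3)\setminus T,\qquad C=(N_2\cap N_3)\setminus T.$$
For $U\in\{A,B,C\}$, let $\sigma_U$ be a separate array of signs indexed by $([z_U],[z_T])$. Take
$$m_1=\delta\psi_{A\cup B\cup T}\,\sigma_A\sigma_B,\qquad m_2=\delta\psi_{A\cup C\cup T}\,\sigma_A\sigma_C,\qquad m_3=\varepsilon\delta\psi_{B\cup C\cup T}\,\sigma_B\sigma_C.$$
Then $\theta_0=\delta^3\int p\,\psi_A^2\psi_B^2\psi_C^2\psi_T^3\asymp\delta^3$.

Regard the entries of the arrays as vertices, and each revealed unit as an edge joining the two entries that it multiplies. Let $\mathcal E$ be the event that some cycle has an odd number of edges of type $BC$. Outside $\mathcal E$, there is a vertex set whose edge boundary consists exactly of the $BC$ edges. Flipping these vertices and $\varepsilon$ again preserves the prior and every revealed sign.

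To bound $P(\mathcal E)$, fix a cell $[z_T]$. Its three parts have $k^{|A|}$, $k^{|B|}$ and $k^{|C|}$ vertices. A given unit produces a given edge of type $UU'$ with probability at most $\lambda\delta^2k^{-t-|U|-|U'|}$, and distinct edges require distinct units. The expected number of cycles following a given closed walk through the parts is therefore at most the product, over its steps, of
$$x_{UU'}=\lambda n\delta^2k^{-t-(|U|+|U'|)/2}.$$
A closed walk on a triangle that uses one side an odd number of times uses all three sides. If every $x_{UU'}\le1/4$, then
$$P(\mathcal E)\le k^t\,x_{AB}x_{AC}x_{BC}\sum_{\ell\ge3}3\cdot2^{\ell-1}4^{3-\ell}=24(\lambda n\delta^2)^3k^{-(d_1+d_2+d_3-t)}.$$

Choose $k=\lceil n^{1/(2\beta+\Gamma)}\rceil$, so that $n\delta^2\le c_0^2k^\Gamma$. Since $\Gamma\le(d_2+d_3)/2$, each $x_{UU'}$ is at most $\lambda c_0^2$. Since $3\Gamma\le d_1+d_2+d_3-t$, the last display is at most $24\lambda^3c_0^6$. Both bounds suffice when $c_0$ is small, and $\theta_0\asymp n^{-3\beta/(2\beta+\Gamma)}$. ∎

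### B.2 Proof of Theorem 2

**The case $\beta>D/4$.** Choose $\alpha>1/2$ with $\alpha D<2\beta$, and put $L=\lfloor(\alpha/\beta)\log_2n\rfloor$. Substitute (3) in every retained term (2). The truncation error is $o(n^{-1/2})$.

By (5), each error term with $|S|=s\ge2$ in the proof of Lemma 5 has variance $\lesssim n^{-s+(s-1)\alpha D/(2\beta)}$. This is smaller than $1/n$ by a power of $n$, so the $O(L^K)$ terms of this kind are negligible.

For $S=\{j\}$, fix $(l_i,\nu_i)_{i\ne j}$ and sum over the retained $(l_j,\nu_j)$. The result is a centered sample mean of $R_jY_j(\Pi g)(Z)/p_j(Z)$. Here $g=p\prod_{i\ne j}\phi_{l_i,\nu_i}f_i$, and $\Pi$ is the orthogonal projection on one of the spaces $\mathcal V_l$. Its standard deviation is $\lesssim n^{-1/2}\prod_{i\ne j}2^{-\beta l_i}$. Summing over the remaining indices gives $O(n^{-1/2})$.

**The general case.** Put $L=\lfloor(\alpha^*/\beta)\log_2n\rfloor$. Then
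$$2^{2\beta L}\le n,\qquad 2^{(2\beta+D/2)L}\le n^2,\qquad 2^{(2\beta+\Gamma)L}\le n^3. \tag{6}$$
These three inequalities imply
$$n^{-1}2^{u^*L}\le2^{-2\beta L},\qquad u^*=\max\Big\{0,\ \frac D4-\beta,\ \frac{\Gamma-4\beta}3\Big\}. \tag{7}$$
Write $\lessapprox$ for an inequality up to a constant times a power of $\log n$. It suffices to estimate each retained $\tau$ with mean squared error $\lessapprox2^{-2\beta L}$.

*Step 1: the pilot.* For a function $f$ of $x_{I_j}$, define the seminorm
$$\|f\|_{(j)}=\int\max_{(h_i)}\Big|\int wf\prod_{i\ne j}h_i\,dx_{I_j}\Big|\,dx_{I_j^c},$$
where $h_i$ ranges over the sign-valued functions of $x_{I_i\cap I_j}$. This is a weighted version of the cut norm of Frieze and Kannan (1999); see Klopp and Verzelen (2019) for estimation in that norm.

There are at most $2^{K2^{Dl_j}}$ choices of $(h_i)$. For $f=\widetilde f_j-f_j$, each inner integral is a centered mean of $n$ independent bounded variables. Hoeffding's inequality, a union bound and Jensen's inequality give
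$$\mathbb E\|\widetilde f_j-f_j\|_{(j)}^2\lesssim2^{Dl_j}/n.$$
Let $\widehat f_j$ minimize $\|f-\widetilde f_j\|_{(j)}$ subject to $|f|\le a_j$, and put $\Delta_j=f_j-\widehat f_j$. Since $f_j$ is feasible,
$$|\Delta_j|\le2a_j,\qquad \mathbb E\|\Delta_j\|_{(j)}^2\lesssim2^{Dl_j}/n.$$
Now expand
$$\tau=\sum_J\tau_J,\qquad \tau_J=\int w_J\prod_{j\in J}\Delta_j,\qquad w_J=w\prod_{j\notin J}\widehat f_j.$$
The term $\tau_\emptyset$ is known.

*Step 2: terms with $|J|\ge4$.* We estimate these by zero. Let $j\in J$ have the lowest level, so that $l_j\le L/4$. Once the digits outside $I_j$ are fixed, every other factor is $2a_i$ times a convex combination of sign-valued functions of $x_{I_i\cap I_j}$. Hence
$$|\tau_J|\le\|\Delta_j\|_{(j)}\prod_{i\ne j}2a_i,\qquad \mathbb E\tau_J^2\lesssim n^{-1}2^{(D-6\beta)l_j}.$$
Since $(D-6\beta)l_j\le u^*L$, inequality (7) gives the required bound.

*Step 3: terms with $1\le|J|\le3$.* Condition on the pilots. Use fresh folds to form independent estimates $\widetilde\Delta_j$ as in (3), and substitute them in $\tau_J$. In Lemma 5, the terms with $|S|\le2$ contribute
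$$\lesssim n^{-1}+n^{-2}2^{DL/2}\lesssim2^{-2\beta L}. \tag{8}$$
If $|J|=3$ and $\gamma(J)=(d_1+d_2+d_3-t)/3$, then (5) and (6) also bound the term $S=J$.

*Step 4: the remaining triples.* Suppose that $\gamma(J)=(d_2+d_3)/2$. Label $J=\{1,2,3\}$ so that $|N_1\cap N_2|=d_1$ and
$$b:=|I_1\cap I_3|\ \ge\ c:=|I_2\cap I_3|.$$
Put $\eta=2^{(b+c)/2}/n$.

Consider the extreme levels for $(b+c)/2-2\beta(l_1+l_2)$. With one nonzero level, its value is at most $0$. With two, it is at most $(D/4-\beta)L$. With three, it equals $(\gamma(J)-4\beta)L/3$. By (7),
$$a_1^2a_2^2\eta\lesssim2^{-2\beta L}. \tag{9}$$
If $\eta\ge1$, the zero estimator therefore suffices. Assume that $\eta<1$.

Partition $I_3$ into $T=I_1\cap I_2\cap I_3$, $B=(I_1\cap I_3)\setminus T$, $C=(I_2\cap I_3)\setminus T$, and the remainder $U$. Let $y$ collect all digits outside $B\cup C\cup U$, including those in $T$. For fixed $y$, the function $\Delta_1$ depends only on $x_B$, and $\Delta_2$ only on $x_C$. Let $H_y:L^2(x_C)\to L^2(x_B)$ have the bounded kernel $\int w_J\Delta_3\,dx_U$. Then
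$$\tau_J=\int\langle\Delta_1,H_y\Delta_2\rangle\,dy.$$

**Lemma 7.** *From two further folds one can construct, for each $y$, an orthogonal projection $P_y$ on $L^2(x_C)$ with rank at most $1/\eta$ and $\mathbb E\|H_y(I-P_y)\|_{\mathrm{op}}^2\lessapprox\eta$.*

We prove the lemma in Section B.3. Put $\tau'=\int\langle\Delta_1,H_yP_y\Delta_2\rangle\,dy$. By the lemma and (9),
$$\mathbb E(\tau_J-\tau')^2\lessapprox2^{-2\beta L}.$$
Condition on the projections. Introducing a second copy $x_C'$ of the digits in $C$, we have
$$\tau'=\int w_J\,P_y(x_C,x_C')\,\Delta_1(y,x_B)\,\Delta_2(y,x_C')\,\Delta_3(x_{I_3}).$$
Substitute the $\widetilde\Delta_j$ and apply Lemma 5 with weight $w_JP_y$. The squared $L^2$ norm of the kernel of $P_y$ equals its rank. There are three kinds of terms.

- Suppose that $S$ omits $2$ or $3$. Integrating first over $x_C'$ or $x_C$, respectively, applies the contraction $P_y$ to a bounded function. Thus $\|g_S\|_2\lesssim1$, and (8) applies.
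- For $S=\{2,3\}$, we have $e(S)=|T|$ and $\|g_S\|_2^2\lesssim2^{|C|}$. The contribution is $\lesssim n^{-2}2^c\le n^{-2}2^{DL/2}$.
- For $S=J$, we have $e(S)=|I_1\cap I_2|+b$ and $\|g_S\|_2^2\lesssim1/\eta$. The contribution is
$$\lesssim n^{-2}2^{|I_1\cap I_2|+(b-c)/2}\le n^{-2}2^{DL/2},$$
because $|I_1\cap I_2|\le D(l_1+l_2)/2$ and $b\le Dl_3$.

All three are covered by (8), which completes the proof. ∎

### B.3 Proof of Lemma 7

Recovering the short side of an unbalanced matrix from a debiased Gram matrix is a known technique (Florescu and Perkins, 2016; Cai et al., 2021). We need a version without a spectral gap.

Fix $y$ and write $H=H_y$. Put $u=2^{|B|}$, $v=2^{|C|}$ and $n'=n2^{-|T|}$. Then $v\le u$ and $1/n\le\eta=\sqrt{uv}/n'<1$. In particular, $v/n'\le\eta$. Both dimensions are bounded by a power of $n$, and the bounds below hold together with probability $1-O(1/n)$.

Let $e_x\in L^2(x_B)$ be $u$ times the indicator of $x$. Then $\|e_x\|^2=u$, and the average of $e_x\otimes e_x$ over $x$ is the identity. Define $e'_x\in L^2(x_C)$ in the same way. Substituting $\widetilde\Delta_3$ in $H$ gives the unbiased estimate
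$$\widetilde H=\frac1{n'}\sum_i\xi_i\,e_{B_i}\otimes e'_{C_i}.$$
Here $B_i$ and $C_i$ are the corresponding digits of $Z_i$. The variable $\xi_i$ is bounded, and it vanishes unless the $T$ digits of $Z_i$ agree with $y$. A unit agrees with $y$ on $T$ and has prescribed $(B_i,C_i)$ with probability at most $\lambda2^{-|T|}/(uv)$.

Put $E=\widetilde H-H$, and let $\widetilde H'=H+E'$ be an independent copy from the second fold.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) states that independent centered matrices $S_i$, with dimensions at most $N$ and norms at most $a$, satisfy
$$P\Big(\Big\|\sum_iS_i\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2\sigma^2+2ax/3}\Big),$$
where $\sigma^2$ is the larger of $\|\sum_i\mathbb ES_iS_i^*\|$ and $\|\sum_i\mathbb ES_i^*S_i\|$.

For a fixed operator $Q$, apply it to the summands of $QE$. The two variance terms are $\lesssim v\|Q\|^2/n'$ and $\lesssim\|Q\|_{\mathrm{HS}}^2/n'$, where HS denotes the Hilbert–Schmidt norm. Thus
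$$\|QE\|\lessapprox\Big(\frac{v\|Q\|^2+\|Q\|_{\mathrm{HS}}^2}{n'}\Big)^{1/2}+\frac{\sqrt v}{n'}\max_x\|Qe_x\|, \tag{10}$$
and likewise for $E'$.

Taking $Q=I$ gives $\|E\|\lessapprox\sqrt{u/n'}$. Taking the projection $Q_0$ on the range of $H$, whose rank is at most $v$, gives
$$\|Q_0E\|+\|Q_0E'\|\lessapprox\sqrt\eta.$$

Among the units that agree with $y$ on $T$, Chernoff's bound shows that each value of $(B_i,C_i)$ occurs $\lessapprox1+n'/(uv)$ times. Each value of $B_i$ occurs $\lessapprox1+n'/u$ times. Therefore
$$\max_x\|E^*e_x\|^2\lessapprox1+\frac{u^2v}{n'^2}\Big(1+\frac{n'}{uv}\Big)\Big(1+\frac{n'}u\Big)\lesssim\frac{u^2v}{n'^2}+\frac{uv}{n'}+1.$$
Multiplying the right side by $v/n'^2$ gives at most $3\eta^2$. Now condition on $E$ and apply (10) to $E'$ with $Q=E^*$. Since $\|E\|_{\mathrm{HS}}^2\le v\|E\|^2$, we obtain $\|E^*E'\|\lessapprox\eta$.

Let $W=(\widetilde H^*\widetilde H'+\widetilde H'^*\widetilde H)/2$. For every unit vector $f$,
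$$\langle f,Wf\rangle-\|Hf\|^2=\langle Hf,Q_0(E+E')f\rangle+\langle f,E^*E'f\rangle.$$
Hence, for some $\eta'\lessapprox\eta$,
$$\tfrac12H^*H-\eta'I\preceq W\preceq\tfrac32H^*H+\eta'I. \tag{11}$$

Let $P_y$ project on the leading $k_0=\min\{\lfloor1/\eta\rfloor,v\}$ eigenvectors of $W$. If $k_0=v$, then $P_y=I$. Otherwise, eigenvalue number $k_0+1$ of $H^*H$ is at most $\|H\|_{\mathrm{HS}}^2/(k_0+1)\lesssim\eta$. By the right side of (11), the corresponding eigenvalue of $W$ is $\lessapprox\eta$. The left side then gives $\|H(I-P_y)\|^2\lessapprox\eta$. The exceptional event contributes $O(1/n)\lesssim\eta$ to the expectation. ∎

### B.4 Proof of Corollary 3

Consider the experiment of Theorem 1 in which each unit reports one uniformly chosen outcome. We transform each record as follows. Draw an independent pattern $R$ from the prescribed law. Keep the reported outcome if $R$ marks it as observed, and fill the other observed positions with independent uniform signs.

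Given $Z$ and $R=r$, the observed outcomes have mass function
$$2^{-|r|}\Big(1+\frac1K\sum_{j:r_j=1}m_j(Z_{N_j})\,y_j\Big),\qquad |r|=\sum_jr_j.$$
The PAI regressions of this law are $m_j/K$, so they satisfy (A2). Complete the law by MMG and PAI. A pattern that observes two or more outcomes of $J$ contributes zero to $\mathbb E\prod_{j\in J}Y_j$. Therefore
$$\mathbb E\prod_{j\in J}Y_j=K^{-|J|}\,P\Big(\sum_{j\in J}R_j\le1\Big)\int p\prod_{j\in J}m_j.$$
The factor before the integral is known and is at least $K^{-K}P(R=0)$. An estimator for the transformed records thus yields one for the original experiment, with risk larger by at most a constant factor. Theorem 1 applies. ∎

### B.5 Proof of Theorem 4

(i) Take $L=\lfloor(\alpha_K/\beta)\log_2n\rfloor$ and substitute (3) in every retained term. The resulting estimator has degree at most $K$. By Lemma 5 and (5), each term has variance
$$\lesssim\max_{1\le s\le K}n^{-s+(s-1)\alpha_KD/(2\beta)}.$$
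The exponent is linear in $s$ and is at most $-2\alpha_K$ at both $s=1$ and $s=K$. Summing the $O(L^K)$ standard deviations and adding the truncation error proves the claim.

(ii) We use the notation of Section B.1. Let $A_{ij}$ be the block shared by outcomes $i$ and $j$, and let $\sigma_{ij}=\sigma_{ji}$ be an array of independent uniform signs on its cells. Put
$$m_j^\sigma=\delta\psi_{N_j}\prod_{i\ne j}\sigma_{ij}([z_{A_{ij}}]).$$
Every sign occurs twice in $\prod_jm_j^\sigma$, so $\theta=\theta_0\asymp\delta^K$ for all $\sigma$. Let $\mathbb E_1$ refer to this mixture, and let $\mathbb E_0$ refer to the model with all $m_j=0$.

Under $\mathbb E_0$, given the covariates and patterns, the multilinear monomials in the observed outcomes are orthonormal. Expand an estimator $\widehat\theta$ of degree at most $M$ in this basis. The Cauchy–Schwarz inequality, together with (A4) and the independence of units, gives
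$$(\mathbb E_1\widehat\theta)^2\le\Lambda\,\mathbb E_0\widehat\theta^2,\qquad \Lambda=\sum_{h\le M}\binom nh\mathbb E\rho^h,\qquad \rho=\sum_j\int p_j\,m_j^\sigma m_j^{\sigma'},$$
where $\sigma'$ is an independent copy of $\sigma$.

The variable $\rho$ is a polynomial with nonnegative coefficients in the independent signs $\sigma\sigma'$. Its coefficients are at most those of
$$\lambda\delta^2\sum_j\prod_{i\ne j}U_{ij},$$
where $U_{ij}$ is the average of $\sigma_{ij}\sigma_{ij}'$ over its $k^D$ cells. Monomials in independent uniform signs have nonnegative expectations, so the same comparison holds for moments.

Khintchine's inequality gives $\|U_{ij}\|_h\le(M/k^D)^{1/2}$ for $1\le h\le M$. The averages for different pairs are independent. Minkowski's inequality therefore yields
$$\Lambda\le\exp\big\{\lambda Kn\delta^2(M/k^D)^{(K-1)/2}\big\}.$$
Choose $k=\lceil(nM^{(K-1)/2})^{2/(4\beta+(K-1)D)}\rceil$, so that $\Lambda\lesssim1$.

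If $\widehat\theta$ has worst-case root mean squared error $\epsilon$, then $\mathbb E_0\widehat\theta^2\le\epsilon^2$ and $|\mathbb E_1\widehat\theta-\theta_0|\le\epsilon$. Hence
$$\epsilon\ge\frac{\theta_0}{1+\sqrt\Lambda}\gtrsim k^{-\beta K}\asymp\big(nM^{(K-1)/2}\big)^{-\alpha_K}.\qquad∎$$
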